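# Feasible Arcs under Hölder Error Bounds: Counterexamples and Sharp Regularity of Solution Branches

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a square-root error bound, tangents to the solution set of a polyhedral generalized equation can be computed from second-order contingent derivatives. We ask whether such a bound also produces feasible arcs, and how regular they are. By itself it need not produce any: every compact connected subset of a Euclidean space is a connected component of the solution set of three $C^\infty$ equations with a global square-root error bound. Our main result is positive. It concerns generalized equations with a scalar parameter, a $C^k$ single-valued part ($k\ge2$), and a closed semialgebraic set-valued part. Suppose that an error bound of order $1/k$ holds uniformly in the parameter and that the number of solutions is bounded. Then every tangent is tangent to a continuous solution path, and every such path is absolutely continuous with derivative in $L^q$ for all $q<k/(k-1)$. Neither the exponent nor the order of smoothness can be improved. If the single-valued part is polynomial in the unknown, with $C^{k-1,1}$ coefficients, the derivative lies in weak $L^{k/(k-1)}$. This contains the theorem of Parusiński and Rainer on roots of polynomials, together with the endpoint estimate they asked for. We apply the result to strongly monotone variational inequalities with smooth convex conic constraints that satisfy Slater's condition.

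**Keywords** Generalized Equation · Hölder Error Bound · Tangent Cone · Feasible Arc · Absolute Continuity · Semialgebraic Set

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 26A46 · 14P10

## 1 Introduction

For a regular system of equations, Lyusternik's theorem gives a formula for the tangent cone and a smooth feasible arc in every tangent direction. Both conclusions have counterparts under 2-regularity, see e.g. [1]. The first one survives under much weaker assumptions. Square-root metric subregularity identifies tangents with the zeros of a second-order contingent derivative [13], and Jelitte [11] has computed this derivative for generalized equations with a polyhedral set-valued part. These arguments produce sequences of solutions. They do not tell whether one can move through the solution set, as is required in path-following and in sensitivity analysis.

This paper is about the second conclusion. We show that square-root subregularity alone yields no arcs, even for $C^\infty$ equations (Theorem 4). We therefore single out a variable $t\in[0,1]$ and consider
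$$0\in F(t,x)+\Gamma(x),\tag{1}$$
with an error bound of order $1/k$ in $x$ that is uniform in $t$. Such a bound makes the solutions Hölder continuous in $t$, which is the usual kind of conclusion in this area [8, 12, 20]. A Hölder continuous path, however, may be nowhere differentiable and of infinite length.

Our main result (Theorem 2) excludes this behavior when $F$ is $C^k$, the graph of $\Gamma$ is closed and semialgebraic, and the number of solutions is bounded. Continuous solution paths then exist, and each belongs to $W^{1,q}$ for all $q<k/(k-1)$. They realize all tangents (Theorem 3). No rank condition or 2-regularity is assumed, and the solutions may branch infinitely often.

The closest earlier results concern polynomials. Bronshtein [4] proved Lipschitz continuity of the roots of hyperbolic polynomials with sufficiently smooth coefficients. Ghisi and Gobbino [9] found the optimal regularity of radicals of real functions. Parusiński and Rainer [14] proved $W^{1,q}$ regularity, $q<k/(k-1)$, for the roots of complex polynomials of degree $k$ with $C^{k-1,1}$ coefficients. See [15] for finite group representations and [16] for a survey. The proof in [14] splits the polynomial into factors of lower degree, a device that is not available for (1). For definable moving sets, finite length of trajectories is proved in [6], but our $F$ need not be definable in either variable.

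We borrow from Yomdin [21] the idea of replacing a smooth mapping by Taylor polynomials and counting with semialgebraic bounds, and from Burkholder and Gundy [5] the good-$\lambda$ method. The new step is Lemma 3. It shows that sharp bends of a solution path must keep a distance from one another, across all scales at once.

Section 2 collects auxiliary facts. Section 3 contains the regularity theorem. Section 4 treats tangents, counterexamples, and variational inequalities.

Throughout, $k\ge2$ is an integer and $p:=k/(k-1)$. Norms are Euclidean, and $|X|$ is the Lebesgue measure of $X\subset\mathbb R$. The class $C^{k-1,1}$ consists of the mappings with Lipschitz continuous derivatives of order $k-1$. The letter $C$ denotes constants that may change from line to line.

## 2 Preliminaries

**Definition 1** A set in $\mathbb R^n$ has *complexity at most $d$* if $n\le d$ and the set is a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$. Sets of finite complexity are *semialgebraic*.

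Polyhedral sets and the positive semidefinite cone are semialgebraic, and so are the graphs of their normal cone mappings. We use the following standard facts [2, 7]. In each of them, the resulting bound depends only on the given ones.

- A set defined from sets of bounded complexity by a first-order formula of bounded length has bounded complexity. The values of the real constants in the formula play no role.
- A subset of $\mathbb R$ of bounded complexity has boundedly many components. A function on an interval whose graph has bounded complexity is $C^1$ outside boundedly many points.
- A set-valued mapping whose graph has bounded complexity has a selection with the same property.

**Lemma 1** *For every $d$ there is $C$ with the following property. Let $E\subset\mathbb R\times\mathbb R^r$ have complexity at most $d$, and let its projection to $\mathbb R$ contain $[T,2T]$ or $[-2T,-T]$, where $T>0$. Then there are a compact subinterval $J$ of length $T/C$ and a mapping $e:J\to\mathbb R^r$ with graph in $E$ such that*
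$$|e_i(t')-e_i(t)|\le C\,|e_i(t)|\,\frac{|t'-t|}{T}\qquad\forall t,t'\in J,\ i=1,\dots,r.$$

*Proof* Rescale the interval to $[1,2]$ and choose a selection $e$ of bounded complexity. We will shrink the interval boundedly often, each time by a bounded factor. Hence it suffices to treat one coordinate $f$. After shrinking, either $f\equiv0$, or $f$ is $C^1$ and has no zero. Consider the second case.

The graph of $f$ has empty interior, so a nonzero polynomial $\sum_ja_j(t)y^j$ of bounded degree vanishes on it. Shrink the interval until its length is at most its distance to the complex roots of all nonzero $a_j$. Each of these $|a_j|$ then varies by a bounded factor.

Since $\sum_ja_j(t)f(t)^j=0$, the two largest terms have comparable moduli. Thus, at each $t$, the number $|f(t)|$ is comparable to $|a_i(t)/a_j(t)|^{1/(j-i)}$ for some $i<j$. So $\log|f|$ stays within a bounded distance of a set of bounded cardinality. Being continuous, it has oscillation at most a constant $C_0$.

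For any $A>0$, the set $\{|f'|>A|f|\}$ has boundedly many components, each of length at most $C_0/A$. For a sufficiently large constant $A$, we can therefore shrink once more to obtain $|f'|\le A|f|$. Then $|f(t')-f(t)|\le Ae^{C_0}|f(t)||t'-t|$. □

We call $\lfloor\log_2T\rfloor$ the *scale* of a number $T>0$.

**Lemma 2** *Let $X\subset\mathbb R$ be finite. Suppose that, for each $x\in X$, the distances from $x$ to the other points of $X$ have at most $r$ different scales. Then $X$ has at most $5^r$ points.*

*Proof* The case $r=0$ is clear. Otherwise, let $\Delta>0$ be the diameter of $X$, and split $X$ into five parts of diameter at most $\Delta/5$. Every point has distance at least $\Delta/2$ from $\min X$ or $\max X$. The scale of this distance does not occur within its own part. So each part satisfies the hypothesis with $r-1$, and induction applies. □

## 3 Regularity of Solution Paths

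We first treat systems that are close to polynomial ones. The general case then follows by rescaling.

### 3.1 The Normalized Case

Fix $\iota\in\{0,1\}$ and put $\pi(t,x):=(t,\iota x)$. The value $\iota=0$ will serve for systems that are polynomial in $x$. We write $R_z$ for the Taylor polynomial of degree $k-1$ of a mapping $R$ at $z$.

**Definition 2** A continuous mapping $u:[0,1]\to\mathbb R^n$ is a *$(d,\delta,\iota)$-path* if there are sets $U\subset\mathbb R^n$ and $K\subset\mathbb R^m$ of complexity at most $d$, sets $S(t)\subset\mathbb R^n$ with at most $d$ points, and a mapping $G=P+R$ defined near $[0,1]\times U$, such that the following hold.

(N1) $P$ is polynomial of degree at most $k$. The mapping $R$ is $C^{k-1}$, depends only on $t$ if $\iota=0$, and satisfies
$$\|\partial^\alpha(R-R_z)(w)\|\le\delta\|\pi(w-z)\|^{k-|\alpha|}\qquad\forall z,w\in[0,1]\times U,\ |\alpha|<k.$$

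(N2) $G(\cdot,x)$ is 1-Lipschitz on $[0,1]$ for each $x\in U$.

(N3) For all $t\in[0,1]$, we have $u(t)\in U$, $G(t,u(t))\in K$, and
$$\operatorname{dist}[x,S(t)]^k\le\operatorname{dist}[G(t,x),K]\qquad\forall x\in U.$$

Let $I\subset[0,1]$ be an interval and $t\in I$. By (N2)–(N3), the connected set $u(I)$ lies within distance $|I|^{1/k}$ of $S(t)$. Hence
$$\operatorname{diam}u(I)\le2d\,|I|^{1/k}.\tag{2}$$

An interval $[t,t+\ell]\subset[0,1]$ is a *$\nu$-bend* if
$$\big\|u(t+\ell/2)-\tfrac12\big(u(t)+u(t+\ell)\big)\big\|>\nu\ell/2.$$
Equivalently, the difference quotient of $u$ over either half differs by more than $\nu$ from that over the whole interval. By (2), every $\nu$-bend satisfies
$$\ell\le(4d/\nu)^p.\tag{3}$$

The next lemma is the core of the paper. Seen from a given point, nearby bends occur at boundedly many scales.

**Lemma 3** *For all $d$ and $A\ge1$ there are $\gamma\in(0,1)$ and $N_1$ with the following property. Let $u$ be a $(d,\delta,\iota)$-path with $\delta\le\gamma$, and let $\nu\ge1$ and $t_*\in[0,1]$. Consider all $\nu$-bends $[t,t+\ell]$ for which*
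$$\ell\le\gamma T,\qquad\|u(t)-u(t_*)\|\le A\nu T,\qquad\delta D^k\ell\le\gamma T(\nu\ell)^k,\tag{4}$$
*where $T:=|t-t_*|$ and $D:=\|\pi(t-t_*,u(t)-u(t_*))\|$. Then the corresponding numbers $T$ have at most $N_1$ different scales.*

*Proof* In this proof, $C$ depends on $k,d,A$, but not on $\gamma$. Translate $(t_*,u(t_*))$ to the origin and move $R_0$ from $R$ to $P$. Then (N1) persists and gives $\|\partial^\alpha R(z)\|\le\delta\|\pi z\|^{k-|\alpha|}$.

The ball of radius $A\nu$ has a $\gamma\nu$-net whose size depends only on $d,A,\gamma$. We may therefore fix $a$ with $\|a\|\le A\nu$ and consider only bends with $\|u(t)-ta\|\le\gamma\nu|t|$.

*Step 1: A semialgebraic model of a bend.* Consider tuples
$$e=\big(\ell,s,x,\tilde x,\xi,\xi_1,\dots,\xi_d,(y_\alpha)_{|\alpha|<k}\big),$$
with $\ell,s\in\mathbb R$, $y_\alpha\in\mathbb R^m$, and the other entries in $\mathbb R^n$. For a pair $(t,e)$, put $z:=(t,x)$, $D:=\|\pi z\|$, $\sigma:=\nu\ell/(40d)$, and
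$$\rho_{t,e}(w):=\operatorname{dist}\Big[P(w)+\sum_\alpha y_\alpha\,(\pi(w-z))^\alpha,\;K\Big].$$
Let $E$ be the set of pairs $(t,e)$ with the following properties.

(E1) $0<\ell\le\gamma|t|$, $\ 0\le s\le\ell$, $\ \tilde x=x-ta$, and $\|\tilde x\|\le\gamma\nu|t|$.

(E2) $\|y_\alpha\|\le\delta D^{k-|\alpha|}$ for all $\alpha$, and $\delta D^k\ell\le\gamma|t|(\nu\ell)^k$.

(E3) $\|\xi\|\le\nu\ell/4$, and for all $j$ we have $\|\xi_j\|\le2\nu\ell$ and $\|\xi-\xi_j\|\ge5\sigma$.

(E4) $x+sa+\xi\in U$ and $\rho_{t,e}(t+s,x+sa+\xi)\le\sigma^k$.

(E5) Whenever $\|\zeta\|\le\nu\ell$, $x+\zeta\in U$, and $\rho_{t,e}(t,x+\zeta)\le3\sigma^k$, we have $\min_j\|\zeta-\xi_j\|\le2\sigma$.

The complexity of $E$ is bounded in terms of $k$ and $d$.

*Step 2: Each bend under consideration gives a point $(t,e)\in E$.* Put $x:=u(t)$, $\tilde x:=x-ta$, and $y_\alpha:=\partial^\alpha R(z)/\alpha!$. List the points of $S(t)-x$ as $\xi_1,\dots,\xi_d$, allowing repetitions. Replace those of norm greater than $2\nu\ell$ by any point of norm $2\nu\ell$.

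The curve $s\mapsto u(t+s)-x-sa$ starts at $0$. Since $[t,t+\ell]$ is a bend, its norm attains on $[0,\ell]$ every value in $[0,\nu\ell/4]=[0,10d\sigma]$. This interval is not covered by the $d$ open intervals of radius $5\sigma$ around the numbers $\|\xi_j\|$. So we can choose $s$ such that $\xi:=u(t+s)-x-sa$ satisfies (E3). Conditions (E1)–(E2) hold by construction and (4).

Take $\gamma\le(40d(A+2))^{-k}$. By (N1), $\rho_{t,e}(w)$ differs from $\operatorname{dist}[G(w),K]$ by at most $\sigma^k$ at all points $w$ of the domain with $\|w-z\|\le(A+2)\nu\ell$. This gives (E4). For $\zeta$ as in (E5), it gives $\operatorname{dist}[x+\zeta,S(t)]\le(4\sigma^k)^{1/k}\le2\sigma$. The point of $S(t)-x$ nearest to $\zeta$ was not replaced, so (E5) holds.

*Step 3: For small $\gamma$, the projection of $E$ to the $t$-axis contains no interval $\pm[T,2T]$.* Suppose it does, and take $J$ and $e(\cdot)$ from Lemma 1. Let $t$ be the left endpoint of $J$, let $e:=e(t)$, and put $t':=t+s$. Since $s\le2\gamma T$, we have $t'\in J$ for small $\gamma$. Primes will mark the quantities that belong to $(t',e(t'))$.

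Each coordinate of $e'-e$ is at most $\vartheta$ times the corresponding coordinate of $e$ in modulus, where $\vartheta:=C\ell/|t|\le C\gamma$. Put $\zeta:=\xi+\tilde x-\tilde x'$ and
$$w:=(t+s,\,x+sa+\xi)=(t',\,x'+\zeta).$$
From (E1) and (E3) we obtain
$$\|\zeta-\xi\|+\|\xi_j'-\xi_j\|+\nu|\ell'-\ell|\le C\gamma\nu\ell\qquad\forall j.\tag{5}$$

The vectors $h:=\pi(w-z)$ and $h':=\pi(w-z')$ have norm at most $C\nu\ell$. Moreover, $\|h-h'\|=\|\pi(z'-z)\|\le C\vartheta D$. Hence (E2) yields
$$\begin{aligned}\|y_\alpha h^\alpha-y'_\alpha(h')^\alpha\|&\le\|y_\alpha-y'_\alpha\|\,|(h')^\alpha|+\|y_\alpha\|\,|h^\alpha-(h')^\alpha|\\&\le C\vartheta\delta\big(D^k+(\nu\ell)^k\big)\le C\gamma(\nu\ell)^k.\end{aligned}$$
Together with (E4), this shows that $\rho_{t',e'}(w)\le\sigma^k+C\gamma(\nu\ell)^k\le3(\sigma')^k$ for small $\gamma$. By (5), also $\|\zeta\|\le\nu\ell'$.

So (E5) applies to $(t',e')$ and gives $\|\zeta-\xi'_j\|\le2\sigma'$ for some $j$. By (5) again, $\|\xi-\xi_j\|\le2\sigma+C\gamma\nu\ell<5\sigma$ for small $\gamma$. This contradicts (E3).

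Fix $\gamma$ accordingly. The projection of $E$ avoids $0$ and has boundedly many components. By Step 3, each component contributes at most two scales. □

**Lemma 4** *Let $u,A,\nu$ be as in Lemma 3, and let $\mathcal B$ be a family of $\nu$-bends with disjoint interiors. Let $g$ be measurable with $\|g\|\le A\nu$, and suppose that $u(t)=u(0)+\int_0^tg$ at the left endpoint $t$ of each member of $\mathcal B$. Then, with $C$ depending only on $k,d,A$,*
$$\sum_{I\in\mathcal B}|I|\le C\nu^{-p}\Big(1+\iota\,\delta^{p-1}\int_0^1\|g\|^p\Big).$$

*Proof* We may assume that $\mathcal B$ is finite. Select bends $[t_i,t_i+\ell_i]$ greedily, in order of decreasing length, subject to $|t_i-t_j|\ge\max\{\ell_i,\ell_j\}/\gamma$ for $i\ne j$. The total length of $\mathcal B$ is at most $(1+2/\gamma)\sum_i\ell_i$.

For $i\neq j$, the $i$-th bend satisfies the first two conditions in (4) with $t_*=t_j$. Let $r_i$ be the least distance $|t_i-t_j|$ for which it violates the third, and $r_i:=\infty$ if there is no such $j$. Put $W_i:=(t_i-r_i/2,\,t_i+r_i/2)$.

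We claim that the $W_i$ have bounded overlap. Consider the indices $i$ for which $W_i$ contains a given point, and among them let $t_j$ be nearest to that point. Then $|t_i-t_j|<r_i$ for all these $i$. By Lemma 3, the points $t_i\ne t_j$ fall into at most $2N_1$ groups, according to the sign of $t_i-t_j$ and the scale of $|t_i-t_j|$. Within a group, $|t_i-t_{i'}|<|t_i-t_j|<r_i$. Thus Lemma 3 applies with $t_*$ equal to any member of the group, and Lemma 2 bounds its size by $5^{N_1}$. This proves the claim.

In particular, boundedly many $r_i$ are infinite. By (3), these bends contribute at most $C\nu^{-p}$.

If $r_i=|t_i-t_j|$ is finite, the violated inequality reads
$$\ell_i<(\delta/\gamma)^{p-1}\nu^{-p}(D/r_i)^p\,r_i.$$
Put $f:=1+\iota\|g\|$ on $[0,1]$ and $f:=0$ elsewhere. Then $D$ is at most the integral of $f$ between $t_i$ and $t_j$. So the uncentered Hardy–Littlewood maximal function $f^*$ is at least $D/(2r_i)$ on $W_i$, and
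$$\ell_i\le C\delta^{p-1}\nu^{-p}\int_{W_i}(f^*)^p.$$
Sum over $i$, and use the bounded overlap and the maximal inequality in $L^p$. □

Difference quotients could also become large gradually, without a sharp bend. The next lemma limits this. Put $B_0:=3\sqrt d\,(d+1)$.

**Lemma 5** *Let $0<\varepsilon<1/B_0$, $\lambda\ge1$, and $t_*\in[0,1]$. Let $u$ be a $(d,\delta,\iota)$-path with $\delta\le(\varepsilon/6)^k/2$, and put $v(t):=(u(t)-u(t_*))/(t-t_*)$. Then $[0,1]$ has a partition into at most $C/\varepsilon$ cells (intervals or points), one of which is $\{t_*\}$, with the following property. On every other cell that contains a point with $\|v\|\le4\lambda$, the range of $v$ has diameter at most $B_0\varepsilon\lambda$. Here $C$ depends only on $k$ and $d$.*

*Proof* Put $\nu:=\varepsilon\lambda$. As before, translate $(t_*,u(t_*))$ to the origin and move $R_0$ to $P$. For $t\ne0$ in the parameter interval, let
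$$V(t):=\big\{v \;\big|\; \|v\|\le5\lambda,\ tv\in U,\ \operatorname{dist}[P(t,tv),K]\le\tfrac12(\nu|t|)^k\big\}.$$
For $\|v\|\le5\lambda$ and $tv\in U$, we have $\|R(t,tv)\|\le\delta(6\lambda|t|)^k\le\frac12(\nu|t|)^k$. So $v(t)\in V(t)$ whenever $\|v(t)\|\le5\lambda$. Also, by (N3), $V(t)$ is covered by $d$ balls of radius $\nu$.

Consider the hyperplanes $\{v_i=c\}$ with $c\in3\nu\mathbb Z$ and $|c|\le5\lambda$. There are at most $C/\varepsilon$ of them. For each, the set of $t$ such that $V(t)$ meets it has bounded complexity. We thus obtain a partition of the required size such that, on each cell, $V(t)$ always meets the same hyperplanes. For each $i$, these are at most $d$ in number.

On a subinterval of a cell where $\|v(t)\|\le5\lambda$, the intermediate value theorem now bounds the oscillation of each coordinate of $v$ by $3(d+1)\nu$. So the range of $v$ there has diameter at most $B_0\nu<\lambda$. If the cell contains a point with $\|v\|\le4\lambda$, then $\|v\|$ cannot reach $5\lambda$ in it, and the bound holds on the whole cell. □

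**Theorem 1** *Let $d$, $\iota$, and $q\in(1,p]$ be given, with $q<p$ if $\iota=1$. There are $\delta,C>0$ such that every $(d,\delta,\iota)$-path $u$ is absolutely continuous and satisfies*
$$\big|\{t\mid\|u'(t)\|>\lambda\}\big|\le C\lambda^{-q}\qquad\forall\lambda>0.$$

*Proof* For a dyadic interval $I\subset[0,1]$, let $m_I$ be the difference quotient of $u$ over $I$. These quotients form a martingale. Ignoring the null set of dyadic points, put
$$M(t):=\sup_{I\ni t}\|m_I\|,\qquad\phi(\lambda):=|\{M>\lambda\}|.$$
Let $\varepsilon,\delta$ be as in Lemma 5; both will be fixed below. Let $\lambda\ge\lambda_0:=\max\{2d,1/\varepsilon\}$ and $\nu:=\varepsilon\lambda\geq1$. By (2), $\|m_{[0,1]}\|\le\lambda$.

*Step 1: Stopping.* The *stopping intervals* are the maximal dyadic intervals that are $\nu$-bends or satisfy $\|m_I\|>2\lambda$. Call a dyadic interval *active* if it is not strictly contained in a stopping interval.

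The stopped martingale $(g_j)$ has increments of norm at most $\nu$ and is bounded by $3\lambda$. Its limit $g$ satisfies $\|g\|\le\min\{M,3\lambda\}$, and $\int_Ig=|I|m_I$ for active $I$. Hence $u(t)=u(0)+\int_0^tg$ at all endpoints of active intervals. If $\mathcal B$ denotes the family of stopping intervals that are bends, then
$$\phi(2\lambda)\le\big|\{\|g\|>2\lambda\}\big|+\sum_{I\in\mathcal B}|I|.\tag{6}$$

*Step 2: Counting oscillations.* Let $I_0\supset\dots\supset I_r$ be active intervals of consecutive generations. Apply Lemma 5 with $t_*$ the left endpoint of $I_r$.

The chords of $u$ over $I_j$ and $I_{j+1}$ differ on $I_{j+1}$ by at most $\nu|I_{j+1}|$. By summation, the chord over $I_j$ differs from $u$ at $t_*$ by at most $\nu|I_j|$. If $b_j$ is an endpoint of $I_j$ farthest from $t_*$, it follows that
$$\|v(b_j)-m_{I_j}\|\le2\nu,\qquad\|v(b_j)\|\le4\lambda.$$

Both endpoints of $I_j$ move monotonically with $j$. So the indices split into at most $C/\varepsilon$ consecutive blocks, in each of which neither endpoint changes its cell. Within a block, the $m_{I_j}$ lie in the union of two sets of diameter at most $(B_0+4)\nu$, and consecutive ones differ by at most $\nu$. Their diameter is thus at most $B\nu$, where $B:=2B_0+9$.

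*Step 3: The first term in (6).* Let $\tau_0$ be the first $j$ with $\|g_j\|>\lambda$. Let $\tau_{i+1}$ be the first $j>\tau_i$ with $\|g_j-g_{\tau_i}\|>B\nu$. These times may be infinite, and $g_\infty:=g$. By Step 2, at most $C/\varepsilon$ of them are finite at any point.

The differences $g_{\tau_{i+1}}-g_{\tau_i}$ are orthogonal in $L^2$, have norm at most $(B+1)\nu$ pointwise, and vanish outside $\{M>\lambda\}$. Hence
$$\int_0^1\|g-g_{\tau_0}\|^2\le C\varepsilon\lambda^2\phi(\lambda).$$
Since $\|g_{\tau_0}\|\le3\lambda/2$, we get $|\{\|g\|>2\lambda\}|\le C_1\varepsilon\phi(\lambda)$, where $C_1$ depends only on $k$ and $d$. Fix $\varepsilon$ so that $C_1\varepsilon\le2^{-p-1}$.

*Step 4: Iteration.* Take $A:=3/\varepsilon$, and require $\delta\le\gamma$ for the corresponding $\gamma$. Then (6) and Lemma 4 give
$$\phi(2\lambda)\le2^{-p-1}\phi(\lambda)+C\lambda^{-p}\Big(1+\iota\,\delta^{p-1}\int_0^1\min\{M,3\lambda\}^p\Big).$$
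Put $\lambda_j:=2^j\lambda_0$ and $a_j:=\lambda_j^p\phi(\lambda_j)$. For $\lambda=\lambda_j$, the integral is at most $\lambda_0^p+3^p\sum_{i\le j}a_i$. Therefore
$$a_{j+1}\le\tfrac12a_j+C_2+C_2\,\iota\,\delta^{p-1}\sum_{i\le j}a_i,$$
with $C_2$ independent of $\delta$. If $\iota=1$, decrease $\delta$ so that $C_2\delta^{p-1}\le(1-2^{q-p})/4$. In both cases, induction yields
$$a_j\le\max\{\lambda_0^p,4C_2\}\,2^{j(p-q)}.$$
Thus $\phi(\lambda)\le C\lambda^{-q}$ for all $\lambda>0$.

In particular, $M$ is integrable. So the martingale of difference quotients converges in $L^1$ to some $f$ with $\|f\|\le M$. The identity $u(t)=u(0)+\int_0^tf$ holds at dyadic points, and by continuity everywhere. □

### 3.2 The General Case

Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed semialgebraic graph, let $U\subset\mathbb R^n$ be a closed ball, and let $F$ be defined near $[0,1]\times U$. Put
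$$S(t):=\{x\in U\mid0\in F(t,x)+\Gamma(x)\},\qquad\mathrm{SOL}:=\{(t,x)\mid t\in[0,1],\ x\in S(t)\}.$$
A *solution path* is a continuous mapping $u$ on $[0,1]$ with $u(t)\in S(t)$ for all $t$. Our assumptions are the following.

(A1) $F$ is $C^{k-1,1}$, and $\partial_x^kF$ exists and is continuous. This holds if $F$ is $C^k$.

(A2) Each $S(t)$ is nonempty, and there is $c>0$ such that
$$\operatorname{dist}[x,S(t)]\le c\cdot\operatorname{dist}[0,F(t,x)+\Gamma(x)]^{1/k}\qquad\forall(t,x)\in[0,1]\times U.$$

(A3) Each $S(t)$ has at most $N$ points.

**Theorem 2** *Under (A1)–(A3), the following statements hold.*

*(a) Every point of $\mathrm{SOL}$ lies on the graph of a solution path.*

*(b) Every solution path $u$ is absolutely continuous, and $\|u'\|_{L^q}\le C_q$ for each $q\in[1,p)$.*

*(c) If $F$ is a polynomial in $x$ whose coefficients are $C^{k-1,1}$ functions of $t$, then every solution path satisfies*
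$$\big|\{t\mid\|u'(t)\|>\lambda\}\big|\le C\lambda^{-p}\qquad\forall\lambda>0.$$

*The constants depend only on $k,q,c,N,U$, the complexity of $\operatorname{gph}\Gamma$, and bounds for $F$. In (b), these are bounds for its $C^{k-1,1}$ norm and for the modulus of continuity of $\partial_x^kF$. In (c), they are bounds for the degree and for the $C^{k-1,1}$ norms of the coefficients.*

*Proof* Put $G(t,x):=(x,-F(t,x))$ and $K:=\operatorname{gph}\Gamma\cap(U\times\mathbb R^m)$. For $x\in U$, let $(x',y')\in K$ be nearest to $G(t,x)$, at distance $\rho$. Then
$$\operatorname{dist}[0,F(t,x')+\Gamma(x')]\le C\rho,\qquad\|x-x'\|\le\min\{\rho,\operatorname{diam}U\}\le C\rho^{1/k}.$$
So (A2), applied at $x'$, gives a constant $c_1$ with
$$\operatorname{dist}[x,S(t)]^k\le c_1\operatorname{dist}[G(t,x),K]\qquad\forall(t,x)\in[0,1]\times U.\tag{7}$$
Consequently, $S(t')$ lies within distance $H|t-t'|^{1/k}$ of $S(t)$, for a constant $H$. As in (2), every solution path satisfies
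$$\|u(t')-u(t)\|\le2NH|t'-t|^{1/k}.\tag{8}$$

(a): Given $(t_0,x_0)\in\mathrm{SOL}$, take a partition of $[0,1]$ that contains $t_0$. Starting from $x_0$, pass from node to node in both directions, always choosing a nearest solution, and interpolate linearly. Between two nodes $t,t'$, the resulting polygon stays within distance $2H|t'-t|^{1/k}$ of $S(t)$. Its diameter there is at most $4NH|t'-t|^{1/k}$. Let the mesh tend to zero. The Arzelà–Ascoli theorem and the closedness of $\mathrm{SOL}$ give a solution path through $(t_0,x_0)$.

(b): Split $[0,1]$ into intervals $[t_0,t_0+\tau]$ of equal length. By (8), on such an interval $u$ stays in the intersection $U'$ of $U$ with the ball of radius $2NH\tau^{1/k}$ around $u(t_0)$. On $[0,1]\times U'$, put
$$\tilde G(t,x):=c_1G(t_0+\tau t,x),\qquad P(x):=\frac{c_1}{k!}\,\partial_x^kG(t_0,u(t_0))[x,\dots,x],$$
and $R:=\tilde G-P$.

Consider the derivatives of $R$ of order $k-1$. Those involving $t$ have Lipschitz constant $O(\tau)$. The others have Lipschitz constant $O(\tau)$ in $t$, while their Lipschitz constant in $x$ is controlled by the oscillation of $\partial_x^kG$ on $[t_0,t_0+\tau]\times U'$. Since $U'$ is convex, Taylor's formula gives (N1) with $\iota=1$ and any prescribed $\delta$, once $\tau$ is small. Condition (N2) also holds for small $\tau$, and (7) gives (N3) with the set $c_1K$.

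Thus $t\mapsto u(t_0+\tau t)$ is a $(d,\delta,1)$-path, with $d$ independent of $\tau$ and $t_0$. Apply Theorem 1 with an exponent in $(q,p)$, and add up over the $1/\tau$ intervals.

(c): Write $F(t,x)=F_{a(t)}(x)$, where $F_a$ is the polynomial mapping with coefficient vector $a$. Now use
$$G(t,x):=(a(t),x),\qquad K:=\{(a,x)\mid x\in U,\ 0\in F_a(x)+\Gamma(x)\}.$$
Since $\|F_a-F_{a'}\|\le C\|a-a'\|$ on $U$, the proof of (7) applies again.

For $\Lambda>0$, consider the mapping $c_1\Lambda^{-k}G(t,\Lambda x)$ with the sets $c_1\Lambda^{-k}K$, $U/\Lambda$, and $S(t)/\Lambda$. These data satisfy (N3) for $u/\Lambda$, and their complexity does not depend on $\Lambda$. The mapping is the sum of a linear one and $R(t):=c_1\Lambda^{-k}(a(t),0)$. So $u/\Lambda$ is a $(d,\delta,0)$-path for large $\Lambda$, and Theorem 1 applies with $q=p$. □

The exponent and the order of smoothness are both sharp. The following examples are of the kind given in [9].

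*Example 1* Let $\Gamma\equiv\{0\}$, $U=[-1,1]$, and $F(t,x)=x^k-a(t)$ with $0\le a\le1$. Then (A2)–(A3) hold with $c=N=2$. For $a(t)=t$, the solution path $t^{1/k}$ does not belong to $W^{1,p}$.

Next, take disjoint intervals with lengths proportional to $1/(j\log^2j)$, $j\ge2$. On the $j$-th interval, let $u$ be a rescaled copy, of height $1/j$, of a fixed nonnegative smooth bump, and let $u=0$ elsewhere. Then $a:=u^k$ is $C^{k-1,\beta}$ for every $\beta<1$. Yet the solution path $u$ has infinite variation. □

**Corollary 1** *Let $a_1,\dots,a_k\in C^{k-1,1}([0,1],\mathbb C)$, and let $u$ be a continuous root of $x^k+\sum_ja_j(t)x^{k-j}$. Then $u$ is absolutely continuous, and*
$$\sup_{\lambda>0}\lambda\,\big|\{|u'|>\lambda\}\big|^{1/p}\le C(k)\max_j\|a_j\|_{C^{k-1,1}}^{1/j}.$$

*Proof* By scaling $x$, we may assume that the maximum is $1$. All roots then lie in the disc $U$ of radius $2$. Factoring the polynomial gives (A2) with $c=1$, and (A3) holds with $N=k$. Apply Theorem 2 (c). □

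*Remark 1* The corollary implies the $W^{1,q}$ estimates, $q<p$, of [14]. The weak-type estimate is proved for radicals in [9], and is posed for general polynomials as an open problem in [14]. We are not aware of an earlier answer.

**Corollary 2** *Let the parameter $t$ range over $[0,1]^r$, let $F$ be $C^k$, and let (A2)–(A3) hold for all these $t$. Then every continuous selection of $S$ belongs to $W^{1,q}((0,1)^r)$ for all $q\in[1,p)$.*

*Proof* Theorem 2 (b) applies with uniform constants on all segments parallel to the axes. Use Fubini's theorem and the characterization of Sobolev functions by absolute continuity on lines. □

In the polynomial case, convexity can replace finiteness.

**Corollary 3** *Let $F$ be as in Theorem 2 (c), let (A2) hold, and let each $S(t)$ be convex. Then there is a solution path that belongs to $W^{1,q}$ for all $q\in[1,p)$.*

*Proof* Let $\mathcal A$ be the semialgebraic set of coefficient vectors $a$ whose solution set $S_a\subset U$ is nonempty and satisfies the error bound with constant $c$. For a unit vector $e$, the function $h_e(a):=\max_{x\in S_a}\langle e,x\rangle$ is bounded and $1/k$-Hölder on $\mathcal A$. Its bound, its Hölder constant, and the complexity of its graph are bounded independently of $e$.

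Hence the inclusion $(a(t),y)\in\operatorname{cl}\operatorname{gph}h_e$, with $y$ in a large fixed interval, satisfies (A2) and has the unique solution $y=h_e(a(t))$. Theorem 2 (c) bounds $h_e\circ a$ in $W^{1,q}$, uniformly in $e$. The Steiner point of $S(t)$ is the average of $n\,h_e(a(t))\,e$ over the unit sphere, and it belongs to $S(t)$ [18]. It defines the required path. □

## 4 Application: Feasible Arcs under Relaxed Regularity Conditions

### 4.1 Tangents and Arcs

We return to the question from the introduction, in the setting of Section 3.2.

**Theorem 3** *Let $F$ be $C^k$, let (A2)–(A3) hold, and let $z_0=(t_0,x_0)\in\mathrm{SOL}$. Then the tangent cone $T_{\mathrm{SOL}}(z_0)$ consists of at most $2N$ rays. For every unit tangent $w$ there is a solution path $u$, belonging to $W^{1,q}$ for all $q<p$, such that $u(t_0)=x_0$ and*
$$\frac{(t,u(t))-z_0}{\|(t,u(t))-z_0\|}\to w$$
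*as $t\to t_0$ from one side. In particular, each tangent of the form $(1,v)$ is realized by such a path with right derivative $v$ at $t_0$.*

*Proof* Translate $z_0$ to the origin. Take $G,K$ as in (7), and let $P$ be the Taylor polynomial of degree $k$ of $G$ at $0$. Along $\mathrm{SOL}$, we have $\operatorname{dist}[P(z),K]=o(\|z\|^k)$. So $(0,w,0)$ lies in the closure of the semialgebraic set of triples
$$\big(z,\ z/\|z\|,\ \operatorname{dist}[P(z),K]/\|z\|^k\big),$$
where $z\neq0$ ranges over the translated domain.

The curve selection lemma [2] gives a semialgebraic curve $z(\tau)=(t(\tau),x(\tau))$ along which these triples tend to $(0,w,0)$ as $\tau\searrow0$. By (7), there are solutions $\hat z(\tau)=(t(\tau),\hat x(\tau))$ at distance $o(\|z(\tau)\|)$ from $z(\tau)$. They tend to $0$ from the direction $w$.

Since $S(t_0)$ is finite, $t(\tau)\ne t_0$ for small $\tau$. So $t(\cdot)$ is eventually strictly monotone and covers a one-sided neighborhood of $t_0$. If $N+1$ different unit tangents belonged to the same side, some $S(t)$ would have $N+1$ points. This proves the first claim.

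Choose $r>0$ smaller than the distance from $w$ to every other unit tangent. In a neighborhood of $0$, no solution $z\ne0$ has its direction $z/\|z\|$ at distance exactly $r$ from $w$. For small $\tau$, take a solution path $u$ through $\hat z(\tau)$. By (8), its graph stays in that neighborhood between $t_0$ and $t(\tau)$. Also $u(t_0)=x_0$, because $x_0$ is isolated in $S(t_0)$.

By continuity, the directions along this part of the graph stay within distance $r$ of $w$. Their cluster points as $t\to t_0$ are tangents, and hence equal $w$. Theorem 2 (b) gives the regularity. □

*Remark 2* Let $k=2$, let $\Gamma$ be polyhedral, and let $z_0$ be interior to $[0,1]\times U$. Then (A2) implies square-root subregularity in the variable $(t,x)$, so the rays in Theorem 3 are those computed in [11, Theorem 6]. For complementarity systems they are given by [11, Theorem 7]. Under (A2)–(A3), each direction produced by these formulas is thus tangent to a feasible arc of finite length.

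*Remark 3* Even for $C^\infty$ data and a tangent $(1,v)$, the exponent cannot be raised. Consider $x^2=e^{-1/t}\sin(1/t)$ with $x\in\mathbb C$, and the tangent $(1,0)$ at the origin. Every solution path has a square-root singularity at each positive zero of the right-hand side. So none belongs to $W^{1,2}$ on any interval $[0,\tau]$.

### 4.2 Equations without Feasible Arcs

We now show that subregularity in $(t,x)$ cannot replace (A2), and that (A3) cannot be dropped.

**Theorem 4** *(a) Let $X\subset\mathbb R^r$ be nonempty, compact, and connected. There is a $C^\infty$ mapping $\Phi:\mathbb R^r\times\mathbb R^3\to\mathbb R^3$ with*
$$\operatorname{dist}[z,\Phi^{-1}(0)]\le8\sqrt{\|\Phi(z)\|}\qquad\forall z,$$
*such that $X\times\{0\}$ is a connected component of $\Phi^{-1}(0)$. At each point of this component, the tangent cone to $\Phi^{-1}(0)$ is $\mathbb R^r\times\{0\}$.*

*(b) There is a $C^\infty$ equation that satisfies (A2) with $k=2$ and has no continuous solution on any interval $[0,\tau]$, $\tau>0$.*

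*Proof* The function $\psi(b):=\operatorname{Re}b+|b|/\sq2$ is 2-Lipschitz on $\mathbb C$, and $\psi(w^2)$ is a real quadratic form in $w\in\mathbb C$. Consider the equations
$$w^2-b=0,\qquad s^2-\psi(w^2)=0,\qquad(w,s)\in\mathbb C\times\mathbb R.\tag{9}$$
They are solvable if and only if $\psi(b)\ge0$. If their residual at $(w,s)$ is at most $\rho$, then $|w^2-b|\le\rho$ and $|s^2-\psi(b)|\le3\rho$.

We will take $b=\beta(-h+i\Delta)$ with $\beta,h\geq0$ and $\Delta\in\mathbb R$. Then $\psi(b)<0$ exactly when $\beta>0$ and $e:=h-|\Delta|>0$. In that case
$$-\psi(b)=\beta\,\frac{(h^2-\Delta^2)/2}{h+\sqrt{(h^2+\Delta^2)/2}}\ge\frac{\beta e}4,$$
and so $\beta e\le12\rho$.

In this case, moving $\Delta$ to the nearer of $\pm h$ gives $b'$ with $\psi(b')=0$ and $|b'-b|=\beta e\le12\rho$. If $\psi(b)\ge0$, put $b':=b$. Taking nearest square roots yields a solution $(w',s')$ of (9) for $b'$ with
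$$|w'-w|^2+|s'-s|^2\le|w^2-b'|+|s^2-\psi(b')|\le40\rho.\tag{10}$$

(a): Choose a proper $C^\infty$ function $\chi\ge0$ on $\mathbb R^r$ with zero set $X$. By Sard's theorem, there are disjoint compact intervals $J_j\subset(0,1/j)$ of regular values, with midpoints $c_j$. Let $\theta_j>0$ be a lower bound for $\|\nabla\chi\|$ on $\chi^{-1}(J_j)$.

Take smooth functions $\eta_j\ge0$, supported in $J_j$ and equal to $1$ near $c_j$. Choose $\beta_j>0$ with $\|\beta_j\eta_j\|_{C^j}\le2^{-j}$. Then choose $0<h_j\le\beta_j\theta_j^2$ so small that $\eta_j=1$ on $[c_j-h_j,c_j+h_j]$. Put
$$b(y):=\sum_j\beta_j\,\eta_j(\chi(y))\,\big(-h_j+i(\chi(y)-c_j)\big).$$
This function is $C^\infty$ and vanishes on $X$ with all its derivatives. Let $\Phi(y,w,s)$ be the left-hand side of (9) with $b=b(y)$.

There is no solution over $y$ exactly when $e:=h_j-|\chi(y)-c_j|>0$ for some $j$. From such a point, a gradient line of $\chi$ reaches a point $y'$ on the nearer of the levels $c_j\pm h_j$, with
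$$\|y'-y\|^2\le e^2/\theta_j^2\le\beta_je\le12\rho,\qquad\rho:=\|\Phi(y,w,s)\|.$$
Together with (10), this proves the error bound.

The solution set avoids all levels $\chi=c_j$. Hence a connected subset of it that meets $X\times\{0\}$ lies over $X$, where the only solution is $w=s=0$. At the points of $X\times\{0\}$, the first derivative of $\Phi$ vanishes and the quadratic part is $(w^2,s^2-\psi(w^2))$. So the claim on tangents follows from [11, Theorem 5].

(b): We adapt the rotating gap of Hermes [10]. Put $\beta(t):=e^{-1/t}$ and, for $y\in\mathbb C$,
$$b(t,y):=\beta(t)\big(-\beta(t)+i\operatorname{Im}(ye^{-i/t})\big)\quad(t>0),\qquad b(t,y):=0\quad(t\le0).$$
This function is $C^\infty$. Consider (9) together with $|y|^2-1=0$, in the unknown $x=(y,w,s)$. For $t\in[0,1]$, all solutions lie in a fixed ball $U$.

Let $x\in U$ have residual $\rho$. Moving $y$ to a nearest point of the unit circle changes $y$ and $b$ by at most $\rho$, so the new residual is at most $2\rho$. Suppose that now $e:=\beta(t)-|\operatorname{Im}(ye^{-i/t})|>0$. As $\beta(t)\le1/2$, a rotation of $y$ by an angle at most $2e$ reaches the edge of the gap, and $(2e)^2\le4\beta(t)e\le C\rho$. With (10), this proves (A2).

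For a continuous solution on $(0,\tau]$, the number $y(t)e^{-i/t}$ is never real. It therefore stays in one open half-plane. Since $|y(t)|=1$, the function $y$ cannot converge as $t\searrow0$. □

*Remark 4* For $r=1$ and $X=\{0\}$, part (a) has at most four solutions over each $y$. Its tangent cone at the origin is a line, but every feasible arc starting there is constant. Smooth equations with wild solution sets are well known when no error bound is required, see e.g. [19].

### 4.3 Variational Inequalities with Conic Constraints

Finally, we give a standard class of problems for which (A2)–(A3) hold automatically. Let $Q\subset\mathbb R^m$ be a closed convex semialgebraic cone, for instance a product of orthants, second-order cones, and semidefinite cones. Let $Q^\circ$ be its polar. For $t\in[0,1]^r$, consider
$$0\in f(t,x)+N_{\Omega(t)}(x),\qquad\Omega(t):=\{x\mid g(t,x)\in Q\}.\tag{11}$$

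**Theorem 5** *Let $f$ be $C^2$ and $g$ be $C^3$. Suppose that $f(t,\cdot)$ is strongly monotone, uniformly in $t$, and that $\langle\mu,g(t,\cdot)\rangle$ is convex for all $\mu\in Q^\circ$. Suppose also that for each $t$ there is $\hat x$ with $g(t,\hat x)\in\operatorname{int}Q$. Then the unique solution $u(t)$ of (11) defines a mapping in $W^{1,q}((0,1)^r)$ for all $q\in[1,2)$.*

*Proof* By Slater's condition [3], $u=u(t)$ has a multiplier $\bar\mu\in Q^\circ$ with
$$f(t,u)+\partial_xg(t,u)^\top\bar\mu=0,\qquad\langle\bar\mu,g(t,u)\rangle=0.$$
By compactness, finitely many points $\hat x$ serve for all $t$ with a uniform margin. Strong monotonicity then bounds $u(t)$. The inequality $-\langle\bar\mu,g(t,\hat x)\rangle\le\langle f(t,u),\hat x-u\rangle$ bounds $\|\bar\mu\|$ by some constant $L$.

Let $U$ be a ball containing all $u(t)$. Put $F:=(f,g,\partial_xg)$ and
$$K:=\big\{(a,b,B)\;\big|\;b\in Q,\ \exists\mu\in Q^\circ:\ \|\mu\|\le L,\ \langle\mu,b\rangle=0,\ a+B^\top\mu=0\big\}.$$
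The mapping $F$ is $C^2$, the set $K$ is closed and semialgebraic, and $F(t,u(t))\in K$.

For $x\in U$, let $(a,b,B)\in K$ be nearest to $F(t,x)$, with multiplier $\mu$ and at distance $\rho$. Convexity gives
$$\langle f(t,x),x-u\rangle\le\langle\mu,g(t,u)-g(t,x)\rangle+C\rho\le C\rho,$$
$$-\langle f(t,u),x-u\rangle\le\langle\bar\mu,g(t,x)\rangle\le\langle\bar\mu,b\rangle+C\rho\le C\rho.$$
Adding these and using strong monotonicity, we obtain $\|x-u(t)\|^2\le C\rho$. Thus $u$ is continuous, and (A2)–(A3) hold with $\Gamma\equiv-K$, $k=2$, and $N=1$. Corollary 2 applies. □

*Remark 5* Hölder continuity of order $1/2$ is the classical conclusion for problems of this kind [8, 20], and Lipschitz continuity can fail [17]. Theorem 5 needs no nondegeneracy, constant rank condition, or strict complementarity. For $r=1$, it shows that the solution has finite length and is the integral of its derivative.

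## Conclusion

A square-root error bound determines the tangents to the solution set of a smooth equation, but it does not guarantee a single feasible arc. For $C^k$ generalized equations with a closed semialgebraic set-valued part and boundedly many solutions, a parameter-uniform error bound of order $1/k$ guarantees arcs in all tangent directions. These arcs belong to $W^{1,q}$ for the same range of $q$ as $t^{1/k}$. We have proved the weak-type endpoint only for polynomial dependence on the unknown. Whether it holds under (A1)–(A3) alone is left open, as is the version of Corollary 3 without polynomial dependence.
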